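# A DC Algorithm with Provably Optimal Inner Loop Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact difference-of-convex (DC) algorithms run an inner convex solver at every outer iteration. Zhang and Yamada showed that stopping tests based on the $\epsilon$-subdifferential make every inner loop finite. We determine how long these loops have to be in total. Let both convex components be $L$-Lipschitz, let the feasible set in $\mathbb R^n$ have diameter $D$, and put $N=LD/\epsilon$. We prove that finding a point where the two $\epsilon$-subdifferentials intersect takes
$$\Theta\big(N\min\{n,N^2\}\big)$$
calls to exact subgradient oracles, for deterministic and randomized algorithms alike, whenever $n$ exceeds a constant multiple of $\log N$. This condition on $n$ is necessary. The upper bound comes from a new DC algorithm that spends $O(n)$ calls per $\epsilon$ of decrease, after a start-up cost. It removes the factor $\log N$ that an optimal convex solver pays on each subproblem. The lower bound shows that no further sharing of work between subproblems is possible.

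**Keywords:** DC programming, oracle complexity, $\epsilon$-subdifferential, nested algorithm, cutting-plane method

## 1. Introduction

We study the DC program
$$(\mathrm{DCP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x):=g(x)-h(x),\qquad g=g_0+\iota_C,$$
where $g_0,h$ are convex and possibly nonsmooth, and $\iota_C$ is the indicator function of a convex set. The DC algorithm (DCA) [2] takes $u_k\in\partial h(x_k)$ and obtains $x_{k+1}$ by minimizing
$$\phi_k(z):=g(z)-g(x_k)-\langle u_k,z-x_k\rangle. \tag{1}$$

This minimization is itself iterative. Zhang and Yamada [1] showed that a stopping test based on $\partial g$ may never be passed. Their algorithm tPLDCA uses $\epsilon$-subdifferentials of both components, and its inner loop ends for every convergent inner solver. Their theorem does not count the inner iterations. Since all subproblems share the same $g$, one may hope that warm starts or stored cuts make the later inner loops almost free. We determine how far this is true.

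Let $L,D,N$ be as in the abstract. DCA needs $O(N)$ outer iterations [3,4]. The examples of slow convergence in [3,5] concern DCA itself and count outer iterations. Inner iterations are counted in [6] for smooth $g_0$, and a bundle-type inner loop is proved finite in [7].

For nonsmooth $g_0$, combining DCA with the classical convex solvers [8] gives $O(N\min\{n\log N,N^2\})$ calls. To our knowledge, the only lower bound stated for this class is that of convex minimization, which is at most of order $\min\{n\log N,N^2\}$.

The closest recent results are the tight lower bounds of Li and Pan [9] for weakly convex functions and of Kornowski [10] for Lipschitz functions. They use other stationarity measures and are dimension-free. For those two classes, the cutting-plane inner loops of [11] pay a logarithm at every outer iteration.

Our contributions are the following.

(a) We propose a DC algorithm with fading memory. For an initial gap $\Delta$, it makes $O(n\Delta/\epsilon+n\log N)$ calls. The logarithm is paid only once (Theorem 4.3).

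(b) We prove that every randomized algorithm needs $\Omega(N\min\{n,N^2\})$ calls, already in dimension of order $\log N$. This determines the oracle complexity of (DCP) up to absolute constants (Theorem 7.1). In particular, the dimension-free complexity is $\Theta(N^3)$, against $\Theta(N^2)$ for convex programs.

Sec. 2 fixes the model, and Sec. 3 records the cost of the usual nested scheme. Sec. 4 presents the new algorithm. Secs. 5 and 6 construct the hard instances. Sec. 7 proves the main theorem, and Sec. 8 concludes.

## 2. Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$. For a convex function $\phi$,
$$\partial_\epsilon\phi(x)=\{u\mid \phi(z)\ge\phi(x)+\langle u,z-x\rangle-\epsilon\ \text{ for all } z\in\mathbb R^n\}.$$
We use the minimax theorem and three standard facts.

- **(F1)** [13] A closed convex subset of a convex body $T$ that misses the centroid of $T$ has volume at most $(1-1/e)\operatorname{vol}T$.
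- **(F2)** [12, Ch. XI] Let $h=\max_jU_j$ for finitely many affine $U_j$. Every $u\in\partial_\epsilon h(x)$ is the gradient of a convex combination $\bar U$ of the $U_j$ with $\bar U(x)\ge h(x)-\epsilon$.
- **(F3)** (Hoeffding's inequality) If $q$ is uniform on $\{\pm m^{-1/2}\}^m$ and $\|w\|\le1$, then $\Pr(\langle q,w\rangle>1/8)\le e^{-m/128}$.

### 2.2 Problem Setup

**Assumption 1.** $C$ is a known nonempty compact convex set of diameter at most $D$. The functions $g_0,h:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz.

**Assumption 2.** A *call* to $g_0$ or $h$ at a point of $C$ returns the exact value and one subgradient, chosen by the oracle. All other computation is free.

**Definition 2.1.** A point $x\in C$ is *$\epsilon$-critical* for $(g,h)$ if $\partial_\epsilon g(x)\cap\partial_\epsilon h(x)\neq\emptyset$.

Let $\mathcal Q(n,N)$ be the least number of calls with which a randomized algorithm finds an $\epsilon$-critical point with probability at least $2/3$, for every instance and oracle. By scaling, it depends on $L,D,\epsilon$ only through $N=LD/\epsilon$. We assume $N\ge2$.

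**Remark 1 (Justification for Definition 2.1).**

1. Cluster points of $\epsilon$-critical points, as $\epsilon\to0$, are critical.
2. The two tests of tPLDCA certify this property. Suppose that $u\in\partial_\alpha h(x)$ and $\operatorname{dist}(u,\partial_\zeta g(z))\le\beta$. Then $z$ is $\epsilon$-critical with $\epsilon=\max\{\alpha+2L\|z-x\|,\ \zeta+D\beta\}$.
3. A point whose DC gap [6] is at most $\epsilon$ is $\epsilon$-critical. Our lower bound therefore covers that criterion too.

**Lemma 2.2.** If $x$ is $\epsilon$-critical and $x+v\in C$, then
$$h(x)-h(x-v)\le g(x+v)-g(x)+2\epsilon. \tag{2}$$

*Proof.* A common $\epsilon$-subgradient $u$ satisfies $h(x)-h(x-v)-\epsilon\le\langle u,v\rangle\le g(x+v)-g(x)+\epsilon$. ∎

## 3. Inner Loop Cost of Existing Schemes

We write $\Delta=f(x_0)-\min_Cf$, so that $\Delta\le2LD$. Convexity of $h$ gives
$$f(z)-f(x_k)\le\phi_k(z). \tag{3}$$
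The following bound is standard.

**Proposition 3.1.** Inexact DCA finds an $\epsilon$-critical point with $O(N\min\{n\log N,N^2\})$ calls.

*Proof.* A point $z$ with $\phi_k(z)\le\min\phi_k+\epsilon/2$ costs $O(N^2)$ calls by the projected subgradient method, or $O(n\log N)$ calls by the centre-of-gravity method [8]. If $\phi_k(z)>-\epsilon/2$, then $u_k\in\partial_\epsilon g(x_k)$ and we stop. Otherwise we set $x_{k+1}=z$. By (3), this happens at most $2\Delta/\epsilon\le4N$ times. ∎

For a single convex problem with $n\le N$, the factor $\log N$ cannot be removed [8]. Any improvement must therefore connect successive subproblems.

## 4. The Proposed DC Algorithm with Fading Memory

A change of $u_k$ can enlarge the sublevel sets of the subproblem abruptly, and the old cuts then localize very little. We prevent this by keeping the old subproblems as constraints that weaken geometrically. The inner steps are those of the centre-of-gravity method [14].

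> **Algorithm 1 (DCA with fading memory).**
>
> Choose $x_0\in C$, call $g_0$ at $x_0$, and set $k=0$. At any time, $\check g$ denotes the maximum of all linearizations of $g_0$ obtained so far.
>
> **Step 1.** Call $h$ at $x_k$ to obtain $u_k$. Set $G_0=\phi_0$ and, for $k\ge1$,
> $$\rho_k=1+\frac{f(x_{k-1})-f(x_k)}{\epsilon},\qquad G_k=\max\Big\{\phi_k,\ \frac{G_{k-1}}{\rho_k}-4\epsilon\Big\}. \tag{4}$$
> Let $\check G_k(z)$ be $G_k(z)$ with $g(z)$ replaced by the current $\check g(z)$ in every $\phi_j(z)$.
>
> **Step 2.** Repeat (i) and (ii) until $G_k(z)\le-\epsilon$. Then set $x_{k+1}=z$.
>
> (i) If $\min_C\check G_k\ge-2\epsilon$, stop and return $x_k$.
>
> (ii) Call $g_0$ at the centroid $z$ of $T=\{z'\in C\mid\check G_k(z')\le-\epsilon\}$.
>
> **Step 3.** Increase $k$ by one and return to Step 1.

The function $\check G_k$ is convex and $2L$-Lipschitz. It increases when cuts are added, and $\check G_k\le G_k$ with equality at every point called so far. By (3), each accepted point lowers $f$ by at least $\epsilon$. Hence
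$$\rho_k\ge2,\qquad \sum_k(\rho_k-1)\le\Delta/\epsilon. \tag{5}$$

### 4.1 Total Length of the Inner Loops

**Proposition 4.1.** Algorithm 1 stops after at most $1+\Delta/\epsilon$ calls to $h$ and at most $2+6n\Delta/\epsilon+3n\log(2N)$ calls to $g_0$.

*Proof.* The first bound follows from (5). For the second, we measure volumes in the affine hull of $C$ and follow the set $T$ through all executions of (ii).

At each execution there is $z_*\in C$ with $\check G_k(z_*)<-2\epsilon$. By Lipschitz continuity, $T$ contains $z_*+(C-z_*)/(2N)$. Thus
$$\operatorname{vol}T\ge(2N)^{-n}\operatorname{vol}C. \tag{6}$$
Let $T'$ be the set used in the next execution.

(I) Suppose that $z$ is rejected. The updated model satisfies $\check G_k(z)=G_k(z)>-\epsilon$, so $T'\subset T\setminus\{z\}$. By (F1), $\operatorname{vol}T'\le(1-1/e)\operatorname{vol}T$.

(II) Suppose that $z$ is accepted, and write $\rho=\rho_{k+1}$. By (4), every $z'\in T'$ satisfies $\check G_k(z')\le3\rho\epsilon$, also for the model that defined $T$. By convexity, the value of that model at $z_*+(z'-z_*)/(3\rho+2)$ is at most
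$$\frac{3\rho\epsilon-2\epsilon(3\rho+1)}{3\rho+2}=-\epsilon.$$
This point therefore lies in $T$. Since $\rho\ge2$, we get
$$\operatorname{vol}T'\le(3\rho+2)^n\operatorname{vol}T\le8^{n(\rho-1)}\operatorname{vol}T.$$

If an execution of (ii) is preceded by $I$ rejections, then (5) and (6) give
$$(2N)^{-n}\le(1-1/e)^I\,8^{n\Delta/\epsilon}.$$
Hence $I\le5n\Delta/\epsilon+3n\log(2N)$. Adding the first call, the last call and at most $\Delta/\epsilon$ accepted calls proves the bound. ∎

### 4.2 Criticality of the Output

The old constraints may block further progress. In that case their multipliers produce a common approximate subgradient. This is where we need the inexactness in $\partial h$ that [1] allows.

**Proposition 4.2.** The returned point $x_k$ is $5\epsilon$-critical.

*Proof.* Put $\omega_j=(\rho_{j+1}\cdots\rho_k)^{-1}$ and $e_j=4\epsilon(\omega_{j+1}+\dots+\omega_k)$. Then $\omega_k=1$, $e_k=0$ and $e_j\le8\epsilon$. Unrolling (4) gives
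$$G_k=\max_{0\le j\le k}(\omega_j\phi_j-e_j).$$
At termination, $G_k\ge-2\epsilon$ on $C$. The minimax theorem provides a probability vector $\mu$ such that
$$F:=\sum_j\mu_j(\omega_j\phi_j-e_j)\ge-2\epsilon\quad\text{on }C.$$
We have $\phi_k(x_k)=0$. Since $x_k$ was accepted when $k\ge1$, (4) also gives
$$\omega_j\phi_j(x_k)-e_j\le-4\epsilon\qquad(j<k). \tag{7}$$
Thus $-2\epsilon\le F(x_k)\le-4\epsilon(1-\mu_k)$, and $\mu_k\ge1/2$.

Set $W=\sum_j\mu_j\omega_j\ge1/2$ and $u=W^{-1}\sum_j\mu_j\omega_ju_j$. Up to an additive constant, $F=W(g-\langle u,\cdot\rangle)$. Since $F(x_k)-\min_CF\le2\epsilon$, we obtain $u\in\partial_{4\epsilon}g(x_k)$.

Next, $u_j\in\partial_{\delta_j}h(x_k)$, where
$$\delta_j=h(x_k)-h(x_j)-\langle u_j,x_k-x_j\rangle=\phi_j(x_k)+f(x_j)-f(x_k).$$
For $j<k$, (7) gives $\omega_j\phi_j(x_k)\le4\epsilon$. Moreover,
$$\omega_j\big(f(x_j)-f(x_k)\big)=\epsilon\,\frac{\sum_{i=j+1}^k(\rho_i-1)}{\prod_{i=j+1}^k\rho_i}\le\epsilon.$$
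As $\delta_k=0$, we conclude that $W^{-1}\sum_j\mu_j\omega_j\delta_j\le5\epsilon(1-\mu_k)/W\le5\epsilon$. Therefore $u\in\partial_{5\epsilon}h(x_k)$. ∎

Running the algorithm with $\epsilon/5$ gives the following theorem.

**Theorem 4.3.** An $\epsilon$-critical point can be found deterministically with $O(1+\Delta/\epsilon)$ calls to $h$ and $O(n\Delta/\epsilon+n\log N)$ calls to $g_0$. In particular, $O(nN)$ calls suffice.

## 5. Hiding a Path behind Convex Problems

Our hard instances contain a sequence of random vectors, called keys. A critical point cannot be named without the last key. Each key can be learned only by solving a convex problem, called a gate, which is visible only to an algorithm that knows the preceding key. All gates share two blocks of coordinates, so each gate can use a constant fraction of the dimension.

Hidden random directions are a standard device [17]. The gates are a variant of the nested cubes of Nemirovski and Yudin [8], and we analyse them by string guessing as in [15,16].

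### 5.1 Gates

Fix integers $d,b\ge1$ and put $\Phi=8\cdot16^b$. Given $\sigma_1,\dots,\sigma_b\in\{\pm1\}^d$, let $c_0=0$ and $c_l=c_{l-1}+4^{-l}\sigma_l$. The associated *gate* is
$$\psi(y)=\max_{1\le l\le b}K_l\big(\|y-c_l\|_\infty-4^{-l}/2\big)_+,\qquad K_l=24\cdot16^b\,4^{-l}.$$
It is convex and $\Phi$-Lipschitz, and $0\le\psi\le\Phi$ on $Y=[-1,1]^d$. Since $\|c_{l'}-c_l\|_\infty\le4^{-l}/3$ for $l'>l$, we have $\psi(c_b)=0$.

**Lemma 5.1.** Let the $db$ signs be independent and uniform. Calls to $\psi$ can be answered by exposing signs one at a time, with at most two new signs per call in expectation. Each answer depends only on exposed signs. If a sign remains hidden after the call at $y$, then $\psi(y)\ge12$.

*Proof.* Let $l$ be the first level with a hidden sign, so that $c_{l-1}$ is known. Expose the hidden signs $\sigma_{l,i}$ in order of decreasing $|y_i-c_{l-1,i}|$. Stop as soon as $\sigma_{l,i}(y_i-c_{l-1,i})\le0$. If the level is exhausted without stopping, continue with the next one. Each new sign stops the process with probability at least $1/2$, which gives the expectation bound.

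If the process does not stop, all of $\psi$ is known. Suppose that it stops at $(l,i)$. Then $|y_i-c_{l,i}|=|y_i-c_{l-1,i}|+4^{-l}$, and no hidden coordinate of level $l$ gives a larger value. Hence $t=\|y-c_l\|_\infty$ is attained at an exposed coordinate, and $t\ge4^{-l}$.

The term of level $l$ is at least $K_lt/2\ge12$. Every deeper term is at most $(K_l/4)(4t/3)<K_lt/2$. Thus a known affine piece of $\psi$ is active at $y$. ∎

### 5.2 Skeletons

Let $A$ be a large integer, $m=\lceil1000\log A\rceil$ and $2\le M\le A$. The *keys* $q_0,\dots,q_M$ belong to $\{\pm m^{-1/2}\}^m$. The first two are fixed, and the others are independent and uniform. The keys are *separated* if $\langle q_i,q_j\rangle\le1/8$ whenever $i<j$ and $j\ge2$.

We work on a compact convex set $X$ that does not depend on the random keys. Each random key $q_j$ is assigned a block $w$ of $m$ coordinates of $x$, its *register*, with $\|w\|\le1$ on $X$. Its *slack* is the affine function
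$$s_j(x)=1-\langle q_j,w\rangle.$$

**Definition 5.2.** A *skeleton* consists of such a set $X$, a number $\gamma>0$, convex functions $g_1,h,p_k$ and affine functions $r_k$, for $1\le k<M$. With
$$\bar g=g_1+\gamma\max_k(p_k-r_k)_+,$$
we require the following on $X$.

- **(S1)** $p_k\le11$, and $p_k$ depends only on the keys $q_0,\dots,q_{k+1}$. Also $r_k\ge0$, and $r_k$ depends only on $q_0,\dots,q_k$. If $k\ge2$ and $s_k\ge7/8$, then $r_k\ge\Phi$.
- **(S2)** If $k\ge1$ and $s_j(x)\ge7/8$ for all $j>k$, then the value and a subgradient of $g_1$ and of $h$ at $x$ can be computed from $q_0,\dots,q_k$.
- **(S3)** For separated keys, at each point at most one even $k$ and one odd $k$ have $r_k<\Phi$.
- **(S4)** For separated keys, $(\bar g+\iota_X,h)$ has no $\epsilon_0$-critical point with $s_M\ge7/8$.

We call $\epsilon_0$ the tolerance of the skeleton. The term $p_k$ pulls toward the next key, and $r_k$ switches this pull off away from stage $k$.

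Given a skeleton, take independent random gates $\psi_1,\dots,\psi_{M-1}$. Define a DC program on $C=X\times Y\times Y$ with the same $h$ and with
$$g_0(x,y^0,y^1)=g_1(x)+\gamma\max_k\Big(\max\{\psi_k(y^{k\bmod2}),\,p_k(x)\}-r_k(x)\Big)_+. \tag{8}$$

**Proposition 5.3.** Suppose that $Mdb\le A^3$. For every algorithm making at most $(M-1)db/20$ calls, there are an instance (8) and an oracle on which it finds an $\epsilon_0$-critical point with probability less than $1/3$.

*Proof.* (I) Let the keys be separated. By (S3), for each $x$ we can choose $y^0,y^1$ so that every gate with $r_k(x)<\Phi$ vanishes. Hence $\min_{y^0,y^1}g_0=\bar g$ on $X$.

Since $h$ does not depend on $y^0,y^1$, its $\epsilon_0$-subgradients vanish in those coordinates. So if $(x,y^0,y^1)$ is $\epsilon_0$-critical for (8), then $x$ is $\epsilon_0$-critical for $(\bar g+\iota_X,h)$. By (S4), $s_M(x)<7/8$.

(II) We run the algorithm against a simulator. In state $k$, starting from $k=1$, the simulator has exposed $q_0,\dots,q_k$, all of $\psi_1,\dots,\psi_{k-1}$, and some signs of $\psi_k$. At each call with $k<M$, it applies Lemma 5.1 to $\psi_k$. If this exposes the last sign of $\psi_k$, it also exposes $q_{k+1}$ and passes to state $k+1$. In state $M$ it knows the whole instance.

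Call a point chosen in state $k$ *lucky* if $s_j<7/8$ there for some $j>k$. At any other point, the exposed data determine a correct answer:

- The functions $g_1$ and $h$ are covered by (S2).
- The terms of (8) with index greater than $k$ vanish by (S1).
- If $\psi_k$ still has a hidden sign, then $\psi_k\ge12>p_k$, so $q_{k+1}$ is not needed.

The simulator always answers as if the point were not lucky. Given its history, the hidden keys are therefore independent and uniform.

By (F3), the probability that some call or the output is lucky is at most $(A^3+1)Ae^{-m/128}$. The keys fail to be separated with probability at most $(A+1)^2e^{-m/128}$. Both bounds tend to zero as $A$ grows. Reaching state $M$ requires $(M-1)db$ exposed signs, which has probability at most $1/10$ by Markov's inequality.

Outside these three events, all answers are correct and the output has $s_M\ge7/8$. By (I), the algorithm fails. The actual oracle follows the simulator until the first lucky call and answers in any correct way from then on. Averaging over keys and signs completes the proof. ∎

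## 6. Two Skeletons

### 6.1 A Skeleton for High Dimension

When the dimension allows it, each key gets its own register. Let $M=A$ and $b=1$, so that $\Phi=128$. Define
$$X=\{(t_k,w_k)_{k=2}^M\mid1\ge t_2\ge\dots\ge t_M\ge0,\ \|w_k\|\le1\},$$
where $w_k$ is the register of $q_k$. Put $t_1=1$, $s_1=0$, $g_1=0$, $\gamma=1/5120$, and
$$h=\max_{1\le j\le M}U_j,\qquad U_j=\sum_{k=2}^j(1+2t_k-4s_k)-\sum_{k=2}^Mt_k,$$
$$p_k=1+s_{k+1},\qquad r_k=256\,(1-t_k+t_{k+1}+s_k).$$

**Proposition 6.1.** These data form a skeleton with tolerance $\epsilon_0=\gamma/8$.

*Proof.* (S1) is immediate. If $s_j\ge7/8$, then $U_j<U_{j-1}$, which gives (S2). The numbers $t_k-t_{k+1}$ are nonnegative with sum at most $1$, and $r_k<128$ requires $t_k-t_{k+1}>1/2$. This gives (S3).

For (S4), suppose that $x$ is $\epsilon_0$-critical and $s_M\ge7/8$. Represent the common $\epsilon_0$-subgradient by $\bar U=\sum_j\mu_jU_j$ as in (F2), and put $\lambda_k=\sum_{j\ge k}\mu_j$. Then
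$$\bar U=\sum_{k=2}^M\big(\lambda_k+(2\lambda_k-1)t_k-4\lambda_ks_k\big).$$
Since $0\le\bar g\le3\gamma$, the point $x$ maximizes $\bar U$ on $X$ within $\delta:=4\gamma$. Compare it with the point that has $w_k=q_k$ for all $k$, with $t_k=1$ when $\lambda_k>1/2$ and $t_k=0$ otherwise. We obtain
$$\sum_{k=2}^M\big((2\lambda_k-1)_+(1-t_k)+(1-2\lambda_k)_+t_k+4\lambda_ks_k\big)\le\delta. \tag{9}$$
Let $j$ be the largest index with $\lambda_j\ge1/4$. By (9), $s_k\le\delta$ for all $k\le j$. Hence $j<M$, and (9) also gives $t_{j+1}\le2\delta$.

For each $i$, we have $\sum_l\mu_lU_{\max\{l,i\}}(x)\le h(x)\le\bar U(x)+\epsilon_0$. It follows that
$$\sum_{k=2}^i(1-\lambda_k)(1-4s_k)\le\epsilon_0. \tag{10}$$
Taking $i=j$ gives $\lambda_j\ge3/4$, and then (9) gives $t_j\ge1-2\delta$. Both statements are trivial if $j=1$. Consequently $r_j\le256\cdot5\delta=1$. For $k\ne j$, we have $r_k\ge256(t_j-t_{j+1})>3$, whatever the registers contain.

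Now replace $w_{j+1}$ by $q_{j+1}$. This does not lower $\bar U$, and it lowers $\bar g$ by $\gamma s_{j+1}$. Criticality forces $s_{j+1}\le\epsilon_0/\gamma=1/8$. For $i=j+1$, the left side of (10) is then at least $3/8$, a contradiction. ∎

### 6.2 A Skeleton for Logarithmic Dimension

We now use only three registers and overwrite them in turn. The function $f$ has a long hidden valley, and the surrounding landscape leads back to its entrance, as in [18,19]. Two difficulties arise.

First, the valley is separated from its surroundings by a pass, which must contain no critical point. As in the planar constructions [20,21], we let the pass descend in the opposite direction to the valley.

Second, an abrupt change of key would create approximate critical points, because $\partial_\epsilon h$ contains mixtures of almost active pieces. We therefore use logarithmic terms to draw each key in and to push it out. These cost $\Theta(\log A)$ of decrease per key, so only $\Theta(A/\log A)$ keys fit. Gates of depth $\Theta(\log A)$ recover the loss.

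Put
$$\eta=10^{-2},\qquad E=10^{-4}A,\qquad\gamma=\frac1{22},\qquad b=\Big\lfloor\frac{\log A}{4\log16}\Big\rfloor.$$
Thus $\Phi=\Theta(A^{1/4})$. For $\alpha\in\{\eta,4\eta\}$, define
$$\ell_\alpha(s)=\Big(\log\frac{\alpha}{s+1/A}\Big)_+\quad(s\ge0),\qquad\ell_\alpha(s)=\ell_\alpha(0)-As\quad(s<0).$$
This function is convex, nonincreasing and $A$-Lipschitz, and it vanishes for $s\ge\alpha$. Set
$$R=50\,\ell_{4\eta},\qquad a=R(0)+51,\qquad M=\Big\lfloor\frac{E}{100a}\Big\rfloor-1=\Theta\Big(\frac A{\log A}\Big).$$

Write $x=(\tau,w_0,w_1,w_2)$. For $0\le j\le M$, the key $q_j$ has register $w_{j\bmod3}$ and slack $s_j$. Let $S_k=s_{k-1}+s_k$ and
$$X=\{x\mid0\le\tau\le1,\ \|w_i\|\le1,\ S_1\le16\tau\}.$$
The last constraint is automatic when $\tau\ge1/4$. The function $h$ is the maximum of the following *pieces*:
$$\begin{aligned}
P_0&=-E\tau,\\
P_k^+&=E(9\tau-6)+ka-AS_k+R(s_{k+1})&&(1\le k\le M),\\
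P_k^-&=E(\tau-1)-ka-AS_k+R(s_{k-2})&&(2\le k\le M),\\
P_1^-&=E(\tau+1)-a-AS_1.
\end{aligned}$$
The $R$-term is omitted in $P_M^+$. The pieces $P_k^+$ form the valley. The pieces $P_k^-$, together with $P_0$, form the pass. Finally, define
$$g_1=\sum_{i=0}^2\ \max_{j\equiv i\ (\mathrm{mod}\ 3)}\ell_\eta(s_j),\qquad r_k=4\Phi S_k,$$
$$p_k=\max\{s_{k+1}+10\tau-7,\ \ s_{k-2}+9-10\tau\},$$
where the second entry is omitted for $k=1$.

We say that $P_k^\pm$ *holds* the keys $q_{k-1}$ and $q_k$. We use three observations.

- **(O1)** Let the keys be separated. Distinct keys in one register satisfy $\|q_i+q_j\|\le3/2$, so $s_i+s_j\ge1/2$ on $X$. Two pieces $P_k^\pm$, $P_{k'}^\pm$ with $|k-k'|\ge2$ hold distinct keys in some common register.
- **(O2)** Consider a point where $\tau\le1$ and all slacks are at least $-1/A$. The terms $\pm ka$ and $R$ together contribute at most $E/100$ in absolute value to any piece. A piece holding a key of slack at least $\eta/8$ is below $-9E$, because $A\eta/8=12.5E$. We call such a piece *negligible*. Note that $h\ge P_0\ge-E$ on $X$.
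- **(O3)** On $X$, we have $0\le g_1\le3\log A$ and $0\le\bar g-g_1\le1/2$.

**Proposition 6.2.** For all large $A$, these data form a skeleton whose tolerance $\epsilon_0>0$ is an absolute constant.

*Proof.* (S1) is immediate, and (S3) follows from (O1). In the situation of (S2), all pieces of index greater than $k$ are negligible. The logarithmic terms involving the hidden keys vanish near $x$. This proves (S2).

Every piece is $O(A)$-Lipschitz, and $X$ has diameter at most $4$. We can therefore fix an absolute constant $0<\theta\le\eta/16$ such that
$$|P(x-\theta(x^\circ-x))-P(x)|\le E/200 \tag{11}$$
for every piece $P$ and all $x,x^\circ\in X$. Set $\epsilon_0=\gamma\theta\eta/2$.

To prove (S4), suppose that the keys are separated, $x$ is $\epsilon_0$-critical and $s_M(x)\ge7/8$. We will contradict (2).

Call a key *present* if its slack at $x$ is at most $2\eta$. By (O1), each register has at most one present key. Call a piece *nearly active* if its value at $x$ is at least $h(x)-E/100$. By (O2), the keys held by a nearly active piece are present.

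**(I) Location of $\tau$.** Suppose that some $x^\circ\in X$ has the following two properties for every nearly active piece, with $v=\theta(x^\circ-x)$:

- The affine part of the piece is larger at $x^\circ$ than at $x$ by at least $10^{-6}E$.
- Its $R$-term is no larger at $x-v$ than at $x$.

Together with (11), this gives $h(x)-h(x-v)\ge10^{-6}\theta E$. For large $A$, this contradicts (2) and (O3). We exhibit such an $x^\circ$ in four cases.

1. *$P_0$ is not nearly active and $\tau\le0.99$.* Raise $\tau$ by $0.01$.

2. *$P_0$ is the only nearly active piece and $\tau>0.4$.* Lower $\tau$ by $0.01$.

3. *$P_0$ is nearly active and $\tau\le0.4$.* Here $h(x)\ge-0.4E$, while every piece other than $P_0$ and $P_1^-$ is at most $-0.59E$. So only these two pieces matter, and both are affine. From $P_1^-(x)\le h(x)\le E/100$ we get $AS_1\ge E/2$, and hence $\tau\ge S_1/16\ge10^{-6}$. Take $x^\circ=(0,q_0,q_1,w_2)$. Then $P_0$ increases by $E\tau$, and $P_1^-$ increases to $E-a$.

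4. *$P_0$ is nearly active and $\tau\ge0.6$.* For every $k$, the inequality $P_k^-(x)\le P_0(x)+E/100$ gives $AS_k\ge0.18E$. Obtain $x^\circ$ by lowering $\tau$ by $0.01$ and setting each register that has a present key equal to that key. Then $P_0$ increases by $0.01E$. Every other nearly active piece has $S_k(x^\circ)=0$, so its affine part increases by at least $0.18E-0.09E$. At $x-v$, the slacks of present keys are multiplied by $1+\theta$, and the other slacks in their registers exceed $4\eta$. Hence no $R$-term increases.

It follows that some $P_k^\pm$ is nearly active, and that one of two alternatives holds:

- **(V)** $\tau>0.99$, and $P_0$ is not nearly active.
- **(P)** $0.4<\tau<0.6$, and $P_0$ is nearly active.

**(II) Motion along the valley or the pass.** In case (V), put $T_k=P_k^+$. In case (P), reverse the numbering of the keys and slacks by $j\mapsto M-j$, and put $T_k=P^-_{M+1-k}$. In both cases,
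$$T_k=B_k(\tau)-A(s_{k-1}+s_k)+R(s_{k+1}),\qquad B_{k+1}\ge B_k+a,$$
with no $R$-term for $k=M$. We again write $S_k=s_{k-1}+s_k$.

By (O2), each $T_k$ exceeds the other piece holding the same keys by more than $E/10$. This is true at $x$ and at the points $x-v$ in (a) and (b) below. At these points, therefore, $h=\max\{P_0,T_1,\dots,T_M\}$.

Let $k$ be the largest index for which $q_{k-1}$ and $q_k$ are both present. It exists by (I). If $k<M$, then $s_{k+1}>2\eta$.

*(a) We claim that $AS_k<50$.* Suppose not. Let $v$ move the registers of $q_{k-1}$ and $q_k$ halfway to these keys. Each register moves by at most $0.1$, since $\|q_j-w\|^2\le2s_j\le4\eta$.

At $x-v$, the two slacks are multiplied by $3/2$. By (O1), the other slacks in these registers exceed $1/3$. Hence every $T_j$ other than $T_{k-1}$ and $T_k$ is negligible at $x-v$.

From $x$ to $x-v$, the piece $T_k$ falls by $AS_k/2\ge25$. If $k\ge2$, the piece $T_{k-1}$ falls by
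$$\frac{As_{k-1}}2+50\log\frac{1+1.5As_k}{1+As_k}\ge12,$$
because one of $As_{k-1}$ and $As_k$ is at least $25$. In case (V), it follows that $h$ falls by at least $12$.

In case (P), we also give $v$ the $\tau$-component $-6/E$. Then $P_0$ falls by $6$, and $T_{k-1},T_k$ still fall by at least $6$. So $h(x)-h(x-v)\ge6$ in both cases.

At $x+v\in X$ the two slacks are halved, so $\bar g(x+v)-\bar g(x)\le2\log2+1/2<2$. This contradicts (2).

*(b) We claim that $s_{k-2}\ge\eta/4$ if $k\ge2$.* Suppose that $s=s_{k-2}<\eta/4$, and let $w$ be the register of $q_{k-2}$. Let $v$ equal $-\vartheta w$ in this register and zero elsewhere, where
$$\vartheta=\frac{s+1/A}{1-s}\le\eta.$$
At $x$ and $x\pm v$, all other slacks in this register exceed $1/3$. At $x+v\in X$, the quantity $s+1/A$ is doubled and remains below $\eta$. Thus $\bar g(x+v)-\bar g(x)\le-\log2+1/2<-0.19$.

At $x-v$, the slack of $q_{k-2}$ equals $-1/A$. By (a),
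$$T_{k-1}(x-v)\le B_{k-1}+1+R(0)\le B_k-50\le T_k(x).$$
The pieces $T_k$ and $P_0$ are unchanged, and every other $T_j$ is negligible. Hence $h(x-v)\le h(x)$, which contradicts (2).

*(c) The pull toward the next key.* We first check that $k<M$. In case (V), this holds because the last key is not present. In case (P), $k=M$ and (a) would give $P_1^-(x)\ge1.4E-a-50$. This is impossible, since $P_0$ is nearly active.

Let $w$ be the register of $q_{k+1}$. Let $v$ equal $\theta(q_{k+1}-w)$ in this register and zero elsewhere. By (b), (O1) and the choice of $k$,
$$S_j\ge\eta/8\quad\text{for all }j\ne k,\text{ at both }x\text{ and }x+v. \tag{12}$$
In particular, only $T_k$ and $P_0$ can be nearly active. Neither increases from $x$ to $x-v$. By (11), $h(x-v)\le h(x)$.

Next, $g_1(x+v)\le g_1(x)$. Indeed, the slack of $q_{k+1}$ stays above $\eta$. For any other key $q_j$ in this register, $\ell_\eta(s_j)$ is convex and nonnegative on the segment from $w$ to $q_{k+1}$. It vanishes at $q_{k+1}$, so it is nonincreasing along the segment.

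It remains to compare the two values of $\bar g-g_1$. Let $i$ be the index of $T_k$ in the original numbering. Then $i<M$, because the original last key is not present. In case (P), we also have $i\ge2$, because $k<M$.

For large $A$, (a) gives $r_i\le200\Phi/A\le1$. By (12), every other $r_j$ is at least $\Phi\eta/2\ge11$. In case (V), the first entry of $p_i$ is at least $2.9$ and the second is at most $1.1$. In case (P), the second is at least $3$ and the first is at most $1$.

In either case, at both $x$ and $x+v$,
$$\bar g-g_1=\gamma(s_{k+1}+\text{const}),$$
with the same constant. Therefore $\bar g(x+v)-\bar g(x)\le-\gamma\theta s_{k+1}<-4\epsilon_0$. This contradicts (2) and proves (S4). ∎

## 7. The Oracle Complexity of DC Programs

**Theorem 7.1.** There are absolute constants $N_0,\kappa_0,\kappa_1,\kappa_2>0$ such that, for all $N\ge N_0$ and $n\ge\kappa_0\log N$,
$$\kappa_1N\min\{n,N^2\}\ \le\ \mathcal Q(n,N)\ \le\ \kappa_2N\min\{n,N^2\}.$$
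The upper bound is achieved deterministically and holds in every dimension.

*Proof.* The upper bound combines Proposition 3.1 and Theorem 4.3.

For the lower bound, we take an integer $A=\Theta(N)$, specified below, and put $d=\min\{\lfloor n/4\rfloor,A^2\}$. Let $\epsilon_0$ be the smaller of the two tolerances in Sec. 6. Definition 2.1 is invariant under invertible linear changes of variables, so we may rescale blocks of coordinates.

(I) If $d\le A^{3/2}$, use the skeleton of Sec. 6.2. The instance (8) has dimension $3m+1+2d$, which is at most $n$ when $\kappa_0$ is large. Its Lipschitz constant in $x$ is $O(A)$. After the substitution $y^i=\sqrt d\,\tilde y^i$, its Lipschitz constant in $\tilde y^i$ is at most $\Phi\sqrt d=O(A)$.

(II) If $d>A^{3/2}$, use the skeleton of Sec. 6.1. The dimension is at most $A(m+1)+2d\le3d\le n$. The instance is $O(\sqrt A)$-Lipschitz in $x$ and $O(1)$-Lipschitz in $y^i$. Substitute $x=\sqrt A\,\tilde x$ and $y^i=\sqrt d\,\tilde y^i$. Since $d\le A^2$, the Lipschitz constant is again $O(A)$.

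In both cases, the feasible set now has diameter at most $5$. Both components are $KA$-Lipschitz for an absolute constant $K$. Unused coordinates are fixed at zero.

Choose $A=\lfloor\epsilon_0N/(5K)\rfloor$. Multiply both components by $\epsilon/\epsilon_0$ and dilate the domain by $D/5$. The resulting instance satisfies Assumption 1, and its $\epsilon$-critical points correspond to the $\epsilon_0$-critical points of (8).

Both skeletons have $Mb=\Theta(A)$ and $Mdb\le A^3$. Proposition 5.3 gives
$$\mathcal Q(n,N)\ge(M-1)db/20=\Omega(Ad)=\Omega\big(N\min\{n,N^2\}\big).\qquad∎$$

**Remark 2 (Sharpness of the condition on $n$).** We use a grid warm start, as in [19]. If $N^{1/(n+1)}\ge3$, then $C$ has a net of radius $3DN^{-1/(n+1)}$ with at most $N^{n/(n+1)}$ points. The best net point has $\Delta/\epsilon\le6N^{n/(n+1)}$. Starting there, Theorem 4.3 gives
$$\mathcal Q(n,N)=O\big(nN^{n/(n+1)}\big).$$
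This is $o(nN)$ whenever $n=o(\log N)$.

## 8. Conclusion

We have determined the oracle complexity of Lipschitz DC programs on bounded sets, up to absolute constants, in all dimensions above a multiple of $\log N$. For $n\ge N^2$, DCA with a restarted subgradient inner loop is optimal. For smaller $n$ in this range, Algorithm 1 is optimal.

Our results count calls at feasible points and do not count arithmetic. Exact centroids are expensive, so a practical version of Algorithm 1 would need cheaper centres. We have not determined the exponent in fixed dimension. We also leave open whether the logarithm can be removed when an exact subgradient of $h$ is required.
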